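# Memory Versus Rate in Tracking-Based Equilibrium Seeking: Tight Bounds for Stationary Linear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Primal-Dual TRADES algorithm of Carnevale et al. converges linearly in strongly monotone aggregative games whose coupling matrix has full row rank. It communicates once per iteration and stores two auxiliary numbers per constraint. We determine what is gained by storing $k$. Fix the monotonicity, Lipschitz, rank and spectral-gap constants, and let $\Gamma\le N$ measure how strongly the constraints are concentrated on a few of the $N$ agents. We give a variant with convergence factor $1-c/(k\Gamma^{1/k})$. For $2\le k\le\log\Gamma$, this is optimal up to the constant among stationary linear schemes with $k$ registers, and no larger $k$ beats $1-C/\log\Gamma$. These schemes are internally stable, time-invariant affine recursions in which agents with equal data use equal coefficients and receive only weighted sums of messages. The lower bound holds for one scalar constraint on a single, sufficiently large directed network, even if the scheme is tuned to that network. For schemes with $O(k)$ states per agent that must work on all directed networks of spectral gap $1/2$, the optimal worst-case time constant is $N^{1/k}$, up to a factor $O(k)$. In this class, Primal-Dual TRADES with a retuned penalty is optimal for its memory.

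## I. Introduction

Agents that compete for shared resources over a network must agree on a price for each resource, although none of them observes the total demand. Carnevale, Fabiani, Fele, Margellos and Notarstefano [1] address this generalized Nash equilibrium (GNE) problem by tracking the demand and averaging local copies of the price. Their algorithm, Primal-Dual TRADES, has a constant step size and no inner loop. It converges linearly whenever the constraint matrix $A=[A_1\cdots A_N]$ has full row rank. The rate is not quantified.

Since this rank condition is global, a constraint may involve only a small fraction of the agents. Those agents must amplify their messages in order to move a network average. If they happen to be neighbors, the amplified messages come straight back to them and can destabilize the iteration. We ask how much speed this costs, and how much of it can be recovered with more memory.

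### A. Related work

The algorithm of [1] builds on the augmented primal-dual dynamics of Qu and Li [2]. Meng and Li [3] obtain linear convergence when every block $A_i$ has full row rank, which excludes the situation above.

The closest complexity result is due to Yarmoshik et al. [4]. For separable optimization with coupled equality constraints, they prove matching upper and lower bounds proportional to $\sqrt{\kappa_{\mathbf A}}$, where $\kappa_{\mathbf A}$ is essentially our $\Gamma$. They do not restrict memory or the condition number of $AA^\top$. When the latter is bounded, their guarantee remains of order $\sqrt\Gamma$. In consensus optimization, inner averaging loops reduce the cost of heterogeneous data to a logarithm [5]; see [6] for a lower bound under nonuniform convexity. These works do not relate the rate to the memory of a method without inner loops.

Concerning memory, [7] shows that one state per agent is insufficient for exact distributed optimization within a class of linear methods. Lower bounds for stationary iterations through characteristic polynomials appear in [8]. We borrow the conformal map in our proof from Tannenbaum's solution of the gain-margin problem [9], which was applied to optimization methods in [10]. Cascades of consensus filters are known in dynamic average consensus [11].

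### B. Contributions

Call $1/(1-r)$ the *time constant* of a method whose error is $O(r^t)$. For $\Gamma\ge3$, set

$$T_k(\Gamma)=\begin{cases}k\,\Gamma^{1/k},& k\le\log\Gamma,\\ e\log\Gamma,& k>\log\Gamma.\end{cases}$$

Our main result is that stationary linear schemes with $k$ registers have time constant $\Omega(T_k(\Gamma))$ on an explicit family of directed networks, once the population is large enough (Theorem III.1). The scheme may be tuned to the network, and its coefficients may depend arbitrarily on local data.

A second theorem gives an explicit dependence on $N$ for schemes that must work on all networks with a given spectral gap. It yields the exponent $1/k$ for directed networks and a smaller positive exponent for undirected ones (Theorem III.2).

We then attain $O(T_k(\Gamma))$ on the whole class of nonlinear games with coupling constraints considered in [1] (Theorem IV.1). Table I summarizes the comparison.

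| | Constraints | Graph | Inner loops | Time constant |
|---|---|---|---|---|
| [1] | inequalities, $A$ of full row rank | directed | no | not quantified |
| [3] | inequalities, every $A_i$ of full row rank | undirected | no | explicit, with step size $O(1/N)$ |
| [4] | equalities, separable optimization | undirected | yes | $O(\sqrt\Gamma)$ |
| This paper | as in [1] | directed | no | $O(T_k(\Gamma))$, tight for stationary linear schemes |

*Table I. Guarantees when the monotonicity, Lipschitz, rank and spectral-gap constants are fixed.*

### C. Paper organization

Section II sets up the problem and states a key result on polynomials. Section III contains the lower bounds and Section IV the matching algorithm. Section V works out an example. The key result and the technical lemmas are proved in the Appendix.

*Notation:* $\Pi_N=\mathbf 1\mathbf 1^\top/N$, $\mathbb D_r=\{z\in\mathbb C:|z|\le r\}$, and $[\cdot]_+$ is the componentwise positive part. A bar denotes the mean over agents. Logarithms are natural. The constants $c,C>0$ may change from line to line, and we do not optimize them.

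## II. Mathematical preliminaries

### A. Problem definition and main assumptions

Agent $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $J_i(x_i,\sigma(x))$, where $\sigma(x)=\frac1N\sum_j\phi_j(x_j)$. The shared constraint is $Ax\le b=\sum_ib_i\in\mathbb R^m$. Define

$$\tilde F_i(x_i,s)=\nabla_1J_i(x_i,s)+\tfrac1N\nabla\phi_i(x_i)\nabla_2J_i(x_i,s),\qquad F(x)=\operatorname{col}\big(\tilde F_i(x_i,\sigma(x))\big).$$

**Standing Assumption II.1 (Game).** $F$ is $\mu$-strongly monotone, and every $\tilde F_i$ and $\phi_i$ is $\beta$-Lipschitz. Moreover, for some $\kappa_1,\kappa_2>0$ and $\Gamma\ge1$,

$$\kappa_1I\preceq AA^\top\preceq\kappa_2I,\qquad N\|A_i\|^2\le\kappa_2\Gamma\quad\text{for all }i.$$

**Standing Assumption II.2 (Network).** The weight matrix $W$ is nonnegative and doubly stochastic, and $\|W-\Pi_N\|\le\alpha<1$.

Both follow from the hypotheses of [1, Thm. IV.3], since $\Gamma=N$ is always a valid choice. They imply that $F$ is $\beta(1+\beta)$-Lipschitz. The variational GNE $x^\star$ and its multiplier $\lambda^\star$ are unique. For any $\rho>0$ they are characterized by

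$$F(x^\star)+A^\top\lambda^\star=0,\qquad \lambda^\star=[\lambda^\star+\rho(Ax^\star-b)]_+ .\tag{1}$$

### B. Test games and stationary linear schemes

For an integer $1\le M<N/2$, the family $\mathcal G(N,M)$ contains one game for each set $S$ of agents with $M\le|S|\le2M$. Strategies and the constraint are scalar, and

$$J_i=\tfrac12x_i^2,\qquad\phi_i=0,\qquad b_i=-\tfrac1N,\qquad A_i=\begin{cases}M^{-1/2},&i\in S,\\0,&i\notin S.\end{cases}$$

Agents in $S$ are *participants*, of type $\tau=1$. The others are *bystanders*, of type $\tau=0$. No agent knows $|S|$. Assumption II.1 holds with $\mu=\beta=\kappa_1=1$, $\kappa_2=2$ and $\Gamma=N/M$. The equilibrium is

$$x_i^\star=-\sqrt M/|S|\quad(i\in S),\qquad x_i^\star=0\quad(i\notin S),\qquad\lambda^\star=M/|S|>0.\tag{2}$$

**Definition II.3.** A *stationary linear scheme of order* $(k,K)$ is a recursion

$$\xi_i^{t+1}=P_{\tau(i)}\xi_i^t+Q_{\tau(i)}\sum_jw_{ij}\big(R_{\tau(j)}\xi_j^t+a_{\tau(j)}\big)+a'_{\tau(i)},\tag{3}$$

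whose initial states depend only on the type. Messages and bystander states lie in $\mathbb R^k$, and participant states lie in $\mathbb R^K$. Participants output $x_i^t=L\xi_i^t+l$. The scheme *solves* a test game on $W$ *with factor* $r\in(0,1)$ if:

- **(S)** the state matrix of (3) has no eigenvalue of modulus greater than $1$;
- **(C)** $x_i^t-x_i^\star=O(r^t)$ for every participant.

The coefficients may depend arbitrarily on $N$ and $M$, and the constant in (C) is unrestricted. Smaller dimensions are included by padding with zeros. Variables of a bystander that never influence its messages, such as its own strategy, need not be counted.

**Remark II.4.** On these games, gradient, proximal and best-response steps are affine, and so are momentum and tracking updates. The positive part in a primal-dual method is inactive near (2), because $\lambda^\star>0$. Deleting it therefore leaves the local dynamics unchanged. The model excludes agent identifiers, adaptive coefficients and separate processing of individual neighbors' messages.

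### C. A key result on stable polynomial families

Let $k\ge2$ and $\nu>k$. Call a polynomial $\chi$ *admissible* if

$$\chi(z,\zeta,f)=g_1(z)g_0(z)+\sum_{j=1}^k\zeta^j\chi_j(z,f),\qquad \chi(z,1,0)=g_1(z)h(z),\tag{4}$$

where $\deg_z\chi_j\le\nu-j$ and $\deg_f\chi_j\le j$, the polynomials $g_0,h$ are monic of degree $k$, and $g_1$ is monic of degree $\nu-k$. Call $\chi$ *stable on* a set of pairs $(\zeta,f)$ if, for each such pair, all roots of $\chi(\cdot,\zeta,f)$ lie in $\mathbb D_1$. Put $\mathcal F_k=\{j/(k+2):1\le j\le k+1\}$.

**Theorem II.5.** There is an absolute constant $C$ with the following property. Let $\chi$ be admissible and $r\in(0,1)$. Let $q(z,f)$ be a factor of $\chi(z,1,f)$ that is monic in $z$ and satisfies $q(1,0)=0$.

(a) If $\chi$ is stable on $\mathbb D_{1/4}\times\mathcal F_k$ and the roots of $q(\cdot,f_0)$ lie in $\mathbb D_r$ for some $f_0\in(0,1]$, then $1-r\le C^{\nu/k}f_0^{1/k}$.

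(b) If in (a) stability is assumed only on $[0,\frac14]\times\mathcal F_k$, then $1-r\le Cf_0^{1/\nu}$.

(c) Let $\Gamma\ge3$. If $\chi$ is stable on $\mathbb D_{1/4}\times[0,1]$ and the roots of $q(\cdot,f)$ lie in $\mathbb D_r$ for all $f\in[1/\Gamma,2/\Gamma]$, then $1-r\le C/T_k(\Gamma)$.

The proof is in Appendix B. In the application, $\zeta$ is a network eigenvalue and $f$ is a fraction of participants. Exactness forces a pole at $z=1$ when $f=0$. Stability of the disagreement modes then limits how far this pole can move as $f$ grows.

## III. Lower bounds for stationary linear schemes

### A. Statement of the bounds

Let $\Gamma\ge3$ and $\ell\ge2$ be integers, and let $Z_\ell$ be the cyclic shift matrix of size $\ell$. Define

$$W_\ell=\tfrac12\Pi_N+\tfrac12\,I_\Gamma\otimes Z_\ell\otimes\Pi_{\Gamma\ell},\qquad N=\Gamma^2\ell^2 .$$

This network has $\Gamma$ *communities*, each a directed cycle of $\ell$ *cells* of $\Gamma\ell$ agents. It is vertex-transitive and satisfies Assumption II.2 with $\alpha=\frac12$.

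**Theorem III.1.** There is an absolute constant $C$ such that the following holds for all $k\ge2$, $K\ge1$, $\Gamma\ge3$ and all $\ell\ge\ell_0(k,K,\Gamma)$. If a scheme of order $(k,K)$ solves every game of $\mathcal G(N,N/\Gamma)$ on $W_\ell$ with factor $r$, then

$$1-r\le C/T_k(\Gamma).$$

The threshold $\ell_0$ comes from a compactness argument. The next theorem has an explicit threshold.

**Theorem III.2.** Let $k\ge2$, $K\ge1$, $\nu=k+K$, $M=2\nu(k+1)$ and $N>2M$. Suppose that a scheme of order $(k,K)$ solves every game of $\mathcal G(N,M)$ with factor $r$ on every network with $\alpha=\frac12$. Then, with $C$ absolute,

$$1-r\le C^{\nu/k}N^{-1/k}.$$

If this is required only on symmetric networks, then $1-r\le CN^{-1/\nu}$.

**Remark III.3.** A scheme on $(I+W)/2$ is a scheme of the same order on $W$, because an agent can absorb its own message into its update. The bounds therefore also hold for the corresponding networks with self-weights at least $\frac12$.

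### B. Proof of Theorem III.1

*1. The characteristic polynomial.* Set $\nu=k+K$ and

$$H(\zeta,f)=\begin{bmatrix}P_1&0\\0&P_0\end{bmatrix}+\zeta\begin{bmatrix}Q_1\\Q_0\end{bmatrix}\begin{bmatrix}fR_1&(1-f)R_0\end{bmatrix},\qquad\chi(z,\zeta,f)=\det\big(zI-H(\zeta,f)\big).$$

The matrix multiplying $\zeta$ has rank at most $k$ and is affine in $f$. Also, $H(1,0)$ is block triangular. Hence $\chi$ is admissible, with $g_\tau=\det(zI-P_\tau)$ and $h=\det(zI-P_0-Q_0R_0)$.

We use two lemmas, proved in Appendix C. For a vector $v$, let $v_S$ be $v$ with its entries outside $S$ set to zero.

**Lemma III.4.** Let $v\in\mathbb C^N$ satisfy $v_S\ne0$, $v_{S^c}\ne0$, $Wv_S=\zeta fv$ and $Wv_{S^c}=\zeta(1-f)v$. If (S) holds, then $\chi$ is stable at $(\zeta,f)$.

**Lemma III.5.** Let $\mathcal F$ be a set of more than $2\nu(k+1)$ numbers. Suppose that, for each $f\in\mathcal F$, (C) holds on a test game with $W\mathbf 1_S=f\mathbf 1$. Then $\chi(z,1,f)$ has a factor $q$, monic in $z$, with $q(1,0)=0$. Moreover, the roots of $q(\cdot,f)$ lie in $\mathbb D_r$ for all but at most $2\nu(k+1)$ values $f\in\mathcal F$.

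*2. Concentrated participants.* Let $f\in(0,1)$ be a multiple of $1/(\Gamma\ell)$. Let $S$ consist of a fraction $f$ of each cell of the first community, together with the whole second community. Then $|S|=(1+f)N/\Gamma$, so this defines a test game.

Take $\omega\ne1$ with $\omega^\ell=1$. Let $v$ equal $\omega^j$ on cell $j$ of the first community and zero elsewhere. The entries of $v_S$ sum to zero, as do those of $v_{S^c}$. Lemma III.4 therefore applies with $\zeta=\omega/2$. Thus $\chi$ is stable on a product grid that becomes dense in $\{|\zeta|=\frac12\}\times[0,1]$ as $\ell\to\infty$.

*3. Evenly spread participants.* Now let $S$ contain the same fraction $f\in[1/\Gamma,2/\Gamma]$ of every cell. Then $W_\ell\mathbf 1_S=f\mathbf 1$, and $f$ can take $\ell+1$ equally spaced values. For large $\ell$, Lemma III.5 provides a factor $q$.

*4. Passing to the limit.* Let $C'$ be the constant of Theorem II.5 and put $r=1-2C'/T_k(\Gamma)$. If $r\le0$, there is nothing to prove. Otherwise, suppose that for infinitely many $\ell$ some scheme achieves factor $r$. Write $\chi^{(\ell)}$ and $q^{(\ell)}$ for its polynomials.

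At each grid point of Step 2, the coefficients of $\chi^{(\ell)}$ in $z$ are at most $2^\nu$ in modulus. Interpolating at $k+1$ uniformly separated grid values in each of $\zeta$ and $f$ bounds all coefficients of $\chi^{(\ell)}$, uniformly in $\ell$.

The factors in (4) are monic in $z$, and so are $q^{(\ell)}$ and its cofactor. Their roots are uniformly bounded for $|f|\le1$, so their coefficients are bounded too. Along a subsequence, all these polynomials have fixed degrees in $z$ and converge.

The limit $\chi$ is admissible, and $\chi(z,1,f)$ has a factor $q$ with $q(1,0)=0$. Roots of monic polynomials are continuous in the coefficients. Hence the roots of $q(\cdot,f)$ lie in $\mathbb D_r$ for all $f\in[1/\Gamma,2/\Gamma]$, and $\chi$ is stable on $\{|\zeta|=\frac12\}\times[0,1]$.

By fact (F3) of Appendix A and the maximum principle, stability extends to $|\zeta|\le\frac12$. Theorem II.5(c) now gives $1-r\le C'/T_k(\Gamma)$, a contradiction. ∎

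### C. Proof of Theorem III.2

Let $\omega$ be a primitive cube root of unity and let $|\zeta|\le\frac14$. Let $B_\zeta$ be the $3\times3$ circulant matrix with entries

$$(B_\zeta)_{i,i+j}=\tfrac13\big(1+4\operatorname{Re}(\zeta\omega^{-j})\big).$$

It is nonnegative and doubly stochastic, and it is symmetric for real $\zeta$. The vector $(1,\omega,\omega^2)$ is an eigenvector with eigenvalue $2\zeta$. Take

$$W=\tfrac12\Pi_N+\tfrac12\operatorname{blkdiag}(B_\zeta\otimes\Pi_{k+2},\,I).$$

For $f\in\mathcal F_k$, let $S$ contain a fraction $f$ of each of the three cells, and $M$ agents outside them. Since $3(k+2)\le M$, this defines a test game. Apply Lemma III.4 with $v=\omega^j$ on cell $j$ and zero elsewhere. It gives stability on $\mathbb D_{1/4}\times\mathcal F_k$, or on $[0,\frac14]\times\mathcal F_k$ in the symmetric case.

Next take $W=\Pi_N$ and $|S|=M,\dots,2M$. Lemma III.5 gives a factor $q$ and a value $f_0\le2M/N\le4\nu^2/N$ at which its roots lie in $\mathbb D_r$. Parts (a) and (b) of Theorem II.5 complete the proof. ∎

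## IV. A matching algorithm

### A. Cascaded TRADES

We insert $k-2$ smoothing stages between the constraint tracker and the multiplier of [1, Alg. 2]. For $k=2$, the result is exactly Primal-Dual TRADES. A superscript $+$ denotes the next iterate.

> **Algorithm 1: Cascaded TRADES (agent $i$).** Initialize with $\sum_iz_i^0=0$ and $\sum_iy_i^0=0$. At each iteration, set
>
> $$s_{i,0}=N(A_ix_i-b_i)+y_i,\qquad p_i=[\lambda_i+\rho s_{i,k-2}]_+,$$
>
> and update
>
> $$\begin{aligned}x_i^+&=x_i-\delta\big(\tilde F_i(x_i,\phi_i(x_i)+z_i)+A_i^\top p_i\big),\\ \lambda_i^+&=\textstyle\sum_jw_{ij}\lambda_j+\frac\delta\rho(p_i-\lambda_i),\\ z_i^+&=\textstyle\sum_jw_{ij}(z_j+\phi_j(x_j))-\phi_i(x_i),\\ y_i^+&=\textstyle\sum_jw_{ij}s_{j,0}-N(A_ix_i-b_i),\\ s_{i,\ell}^+&=\textstyle(1-\eta)\sum_jw_{ij}s_{j,\ell}+\eta s_{i,\ell-1},\qquad1\le\ell\le k-2.\end{aligned}$$

Besides the aggregate tracker $z_i$, each agent stores $k$ auxiliary vectors in $\mathbb R^m$ and transmits $k$ such vectors, in a single round. We choose

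$$\theta=\frac{1-\alpha}2,\qquad\gamma=\Gamma^{-1/k},\qquad\eta=\theta\gamma,\qquad\delta=\frac{\varepsilon\gamma}k,\qquad\rho=\frac\delta\theta .\tag{5}$$

**Theorem IV.1.** There are $\varepsilon,c,C>0$, depending only on $\mu,\beta,\kappa_1,\kappa_2,\alpha$, such that the following holds for every $k\ge2$. With the parameters (5), the whole state of Algorithm 1 converges to an equilibrium with strategy $x^\star$, with factor

$$r=1-\frac c{k\,\Gamma^{1/k}} .$$

If all auxiliary variables start at zero, then

$$\|x^t-x^\star\|\le C\Big(\|x^0-x^\star\|+\|\lambda^\star\|+\|\operatorname{col}(\phi_i(x_i^0))\|+\big(N\textstyle\sum_i\|A_ix_i^0-b_i\|^2\big)^{1/2}\Big)r^t .$$

The same holds for the constraint $Ax=b$ if $[\cdot]_+$ is deleted.

On a test game, $z_i$ can be dropped. The version without $[\cdot]_+$ is then a scheme of order $(k,k+1)$. It conserves $\sum_iy_i$ and converges whenever this sum is zero, so it satisfies (S) and (C).

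Conversely, suppose that for some parameters the equilibrium of Algorithm 1 is locally exponentially stable on $\{\sum_iy_i=0\}$, with factor $r$. Then its linear version satisfies (S) and (C) with the same $r$. The lower bounds therefore apply to every tuning of Algorithm 1, and in particular of Primal-Dual TRADES.

**Corollary IV.2.** Let $k\ge2$ and $K\ge k+1$, and consider schemes of order $(k,K)$.

(i) In the setting of Theorem III.1, the optimal time constant is $\Theta(T_k(\Gamma))$.

(ii) In the directed setting of Theorem III.2, with $K=O(k)$, it lies between $cN^{1/k}$ and $CkN^{1/k}$. Thus order $\log N/\log\log N$ registers are necessary and sufficient for a time constant polylogarithmic in $N$.

(iii) For $k=2$, Primal-Dual TRADES tuned as in (5) is optimal up to a constant factor in both settings.

*Proof.* Combine Theorems III.1, III.2 and IV.1. If $k>\log\Gamma$ in (i), use only $\lceil\log\Gamma\rceil$ registers. In (ii), take $\Gamma=N$. ∎

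### B. Proof of Theorem IV.1

We follow the slow-fast decomposition of [1], keeping the constants uniform in $k$, $\Gamma$, $N$ and $\rho$. Take $\varepsilon\le\theta$, so that $\delta\le\rho\le\gamma\le1$. Note also that $\gamma\sqrt\Gamma\ge1$. The only property of $[\cdot]_+$ that we use is that it acts componentwise with slopes in $[0,1]$. The proof therefore covers its deletion as well.

*1. Reduced system.* For $\psi=(x,\lambda)$, define

$$\mathcal R\psi=\big(x-\delta(F(x)+A^\top p),\ \lambda+\theta(p-\lambda)\big),\qquad p=[\lambda+\rho(Ax-b)]_+ .$$

By (1), $\psi^\star=(x^\star,\lambda^\star)$ is a fixed point. The analysis of [2] treats a fixed penalty. We need the following uniform estimate, proved in Appendix D.

**Lemma IV.3.** There are $\delta_0,c,C>0$, depending only on $\mu,\beta,\kappa_1,\kappa_2$, with the following property. Whenever $0<\delta\le\rho\le1$, $\delta\le\delta_0$ and $\theta=\delta/\rho$, there is a $C$-Lipschitz function $U$ with $U(\psi^\star)=0$ and

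$$U(\psi)\ge\|\psi-\psi^\star\|,\qquad U(\mathcal R\psi)\le U(\psi)-c\delta\|\psi-\psi^\star\| .$$

From now on, $\psi=(x,\bar\lambda)$, $e=\|\psi-\psi^\star\|$ and $\Delta=\|x^+-x\|$.

*2. Disagreement.* The initialization gives $\bar z=0$ and $\bar s_0=Ax-b$ at all times. The error $Z=\|\operatorname{col}(\phi_i(x_i)+z_i-\sigma(x))\|$ satisfies

$$Z^+\le\alpha Z+\beta\Delta .$$

For $0\le\ell\le k-2$, let $D_\ell$ be the root-mean-square deviation of the vectors $s_{i,\ell}$ from their mean. Let $D_{k-1}$ be the same quantity for the vectors $\lambda_i/\rho$. Since $s_{i,0}^+=\sum_jw_{ij}s_{j,0}+NA_i(x_i^+-x_i)$,

$$D_0^+\le\alpha D_0+\sqrt{\kappa_2\Gamma}\,\Delta,\qquad D_\ell^+\le\alpha D_\ell+\theta\gamma D_{\ell-1}\quad(1\le\ell\le k-2).$$

The map $(\lambda,s)\mapsto[\lambda+\rho s]_+-\lambda$ is $1$-Lipschitz in $\lambda$ and $\rho$-Lipschitz in $s$. Hence

$$D_{k-1}^+\le(\alpha+\theta)D_{k-1}+\theta D_{k-2}.$$

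Set $\mathcal D=\gamma\sqrt\Gamma\big(D_{k-1}+\sum_{\ell=0}^{k-2}\gamma^{k-2-\ell}D_\ell\big)$. Because $\alpha+\theta=1-\theta$ and $\gamma^k\Gamma=1$, the three estimates for the $D_\ell$ give

$$\mathcal D^+\le(1-\theta)\mathcal D+\sqrt{\kappa_2}\,\Delta/\gamma .\tag{6}$$

*3. Lag of the means.* For $1\le\ell\le k-2$, put $d_\ell=\bar s_\ell-\bar s_{\ell-1}$. Then

$$d_1^+=(1-\eta)d_1-A(x^+-x),\qquad d_\ell^+=(1-\eta)d_\ell+\eta d_{\ell-1}\quad(\ell\ge2).$$

Define $\Lambda=\sum_\ell\|d_\ell\|$ and $\mathcal L=\sum_\ell(k-1-\ell)\|d_\ell\|$, both zero if $k=2$. Then $\|\bar s_{k-2}-(Ax-b)\|\le\Lambda\le\mathcal L\le k\Lambda$, and

$$\mathcal L^+\le\mathcal L-\theta\gamma\Lambda+k\sqrt{\kappa_2}\,\Delta .\tag{7}$$

*4. Perturbation of the reduced system.* Let $\hat p=[\bar\lambda+\rho\bar s_{k-2}]_+$, and let $p$ be the quantity appearing in $\mathcal R\psi$. Then $\|\hat p-p\|\le\rho\Lambda$, and

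$$\Big(\tfrac1N\textstyle\sum_i\|p_i-\hat p\|^2\Big)^{1/2}\le\rho(D_{k-1}+D_{k-2})\le\dfrac{\rho\,\mathcal D}{\gamma\sqrt\Gamma}.$$

Using $N\|A_i\|^2\le\kappa_2\Gamma$ and $\rho\le\gamma$, the strategy part of $\psi^+-\mathcal R\psi$ has norm at most $\delta(\beta Z+\sqrt{\kappa_2}(\mathcal D+\Lambda))$. Using $\theta\rho=\delta$ and $\gamma\sqrt\Gamma\ge1$, its multiplier part has norm at most $\delta(\mathcal D+\Lambda)$. With $\Sigma=Z+\mathcal D+\Lambda$, this gives

$$\|\psi^+-\mathcal R\psi\|\le C\delta\Sigma,\qquad\Delta\le C\delta(e+\Sigma).\tag{8}$$

*5. Composite Lyapunov function.* Let $\Phi=Z+\mathcal D+\mathcal L/\gamma$, so that $\Sigma\le\Phi\le k\Sigma/\gamma$. Steps 1–4 and $k\delta/\gamma=\varepsilon$ give

$$U^+-U\le-c\delta e+C\delta\Sigma,\qquad\Phi^+-\Phi\le-\theta\Sigma+C\varepsilon(e+\Sigma).$$

With these constants, put $B=(C+c)/\theta$ and $V=U+B\delta\Phi$. Choose $\varepsilon\le\min\{\theta,\delta_0,c/(2BC)\}$. Then

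$$V^+-V\le-\tfrac c2\delta(e+\Sigma),\qquad e+B\delta\Sigma\le V\le C'(e+\Sigma).$$

Hence $V^+\le(1-c\delta/(2C'))V$. Since $e+\Sigma$ controls the distance of the whole state from its equilibrium, the claimed factor follows.

With zero auxiliary variables, both $\mathcal D^0$ and $\Lambda^0$ are at most $(N\sum_i\|A_ix_i^0-b_i\|^2)^{1/2}$, and $Z^0\le\|\operatorname{col}(\phi_i(x_i^0))\|$. This gives the stated prefactor. ∎

## V. An example

The obstruction can be seen directly for Primal-Dual TRADES. Take a test game with at least two participants, $W=\frac12(I+\Pi_N)$ and $\Gamma=N/M$. Near the equilibrium, the difference between two participants has characteristic polynomial

$$(z-1+\delta)(z-\tfrac12)^2+\Gamma\delta(z-1)\big(\rho(z-\tfrac12)+\delta\big).$$

Its three roots sum to $2-\delta-\Gamma\delta\rho$, so stability requires $\Gamma\delta\rho\le5$. A fixed penalty thus forces $\delta=O(1/\Gamma)$. The condition $w_{ii}>\delta/\rho$ of [1] implies $\rho>\delta$, and so forces $\delta\le\sqrt{5/\Gamma}$ for any penalty. The tuning (5) attains this order by shrinking the penalty together with the step size.

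## VI. Conclusion and Outlook

Under a global rank condition, stationary linear equilibrium seeking with bounded memory slows down polynomially as the constraints concentrate on few agents. On directed networks, $k$ registers give the optimal time constant $k\Gamma^{1/k}$, until it reaches order $\log\Gamma$. Primal-Dual TRADES is the optimal two-register method in this class.

The lower bounds do not cover nonlinear adaptive schemes or inner loops whose length grows with $\Gamma$. On undirected networks, we leave open the gap between the exponents $1/(k+K)$ and $1/k$.

## Appendix

### A. Classical facts

We use the following facts; see [12] for (F1)–(F3).

**(F1) Bernstein.** A polynomial of degree at most $j$ that is bounded by $B$ on $[a,b]$ has modulus at most $B\big(2(|w-a|+|w-b|)/(b-a)\big)^j$ at any $w\in\mathbb C$.

**(F2) Chebyshev.** A monic polynomial of degree $j$ reaches modulus at least $(\eta/4)^j$ on any interval of length $\eta$. Apply this to $\prod_l(s-|z_l-z_0|)$. It follows that, for any $z_0,\dots,z_j\in\mathbb C$, some circle $|z-z_0|=\eta'\in[\eta,2\eta]$ satisfies $\prod_{l=1}^j|z-z_l|\ge(\eta/4)^j$ at all its points.

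**(F3) Vesentini.** The logarithm of the spectral radius of a holomorphic matrix function is subharmonic, with the constant $-\infty$ allowed. Through companion matrices, this applies to the largest root modulus of a monic polynomial with holomorphic coefficients.

**(F4) Interpolation.** If $\deg p\le k$ and $|p|\le B$ on $\mathcal F_k$, then $|p(f)-p(0)|\le C_0^kB|f|$ on $\mathbb D_1$, where $C_0=8e^3$. Indeed, Lagrange's formula bounds $|p|$ on $\mathbb D_1$ by $4^k(k+2)^kB/k!\le e^2(4e)^kB$, and Schwarz's lemma applies to $p-p(0)$.

### B. Proof of Theorem II.5

*A common estimate for (a) and (c).* Stability at $\zeta=0$ puts the roots of $g=g_1g_0$ in $\mathbb D_1$. For $|z|>1$, write

$$\chi(z,\zeta,f)/g(z)=\prod_{l=1}^k\big(1-\zeta\gamma_l(z,f)\big).$$

Whenever $\chi$ is stable on $\mathbb D_{1/4}\times\{f\}$, we have $|\gamma_l|\le4$ for all $l$. Hence $|\chi(z,1,f)|\le5^k|g(z)|$ for $f\in\mathcal F_k$. By (F4), with $C_1=5C_0$,

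$$|\chi(z,1,f)-\chi(z,1,0)|\le C_1^k|f|\,|g(z)|,\qquad|z|\ge1,\ |f|\le1.\tag{9}$$

*A root crossing for (a) and (b).* Put $\eta=(1-r)/3$ and consider any circle $|z-1|=\eta'\in[\eta,2\eta]$. The polynomial $q(\cdot,0)$ has a root inside it, while $q(\cdot,f_0)$ has none inside or on it. Therefore

$$\chi(z,1,f)=0\quad\text{for some }z\text{ on the circle and some }f\in[0,f_0].\tag{10}$$

*Proof of (a).* Let $z_1,\dots,z_\nu$ be the roots of $g_1h$. Let $B$ be the product of $\eta+|z_l-1|$ over the roots of $g_1$. Choose the circle by applying (F2) to those roots of $g_1h$ with $|z_l-1|\le4\eta$. Every other root satisfies $|z-z_l|\ge\frac25(\eta+|z_l-1|)$ on the circle. Thus, on the circle,

$$|\chi(z,1,0)|\ge20^{-\nu}\prod_{l=1}^\nu(\eta+|z_l-1|)\ge20^{-\nu}\eta^kB .$$

On $[1,1+\eta]$ we have $|g|\le3^kB$. By (9) and (F1), the left side of (9) is at most $10^\nu(3C_1)^kBf_0$ on the circle, for all $f\in[0,f_0]$. Now (10) gives $\eta^k\le200^\nu(3C_1)^kf_0$.

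*Proof of (b).* For $|z|\le2$, $\zeta\in[0,\frac14]$ and $f\in\mathcal F_k$, stability gives $|\chi|\le3^\nu$. Applying (F1) in $\zeta$ and then (F4) yields

$$|\chi(z,1,f)-\chi(z,1,0)|\le3^\nu(14C_0)^k|f|,\qquad|z|\le2,\ |f|\le1.$$

By (F2), choose the circle so that $|\chi(z,1,0)|\ge(\eta/4)^\nu$ on it. Then (10) gives $\eta\le168\,C_0f_0^{1/\nu}$.

*Proof of (c).* We use three steps.

*1. A subharmonic function.* Let $I=[1/\Gamma,2/\Gamma]$. Let $\Psi$ be the conformal map from $\hat{\mathbb C}\setminus I$ onto the open unit disc whose inverse is

$$w\mapsto\Gamma^{-1}\big(\tfrac32+\tfrac14(w+w^{-1})\big).$$

Then $\Psi(\infty)=0$ and $|\Psi(0)|=3-2\sqrt2>e^{-2}$. The formula for the inverse also gives $1/|\Psi(f)|\ge4\Gamma|f|-7$. Hence

$$|\Psi(f)|\le1/(\Gamma|f|)\qquad\text{whenever }\Gamma|f|\ge3 .\tag{11}$$

For $|z|>r$, the polynomial $q(z,\cdot)$ has no root in $I$. Define

$$u(z)=\log\max\{|\Psi(f)|:q(z,f)=0\},$$

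with $u(z)=-\infty$ if there is no root. Then $u\le0$, and $u(1)>-2$ because $q(1,0)=0$.

To see that $u$ is subharmonic, consider $w^kq(z,\Gamma^{-1}+w^{-1})/q(z,\Gamma^{-1})$. This polynomial is monic in $w$ and has coefficients holomorphic in $z$. Its companion matrix has no eigenvalue in $[\Gamma,\infty)$. Apply to this matrix the function $w\mapsto\Psi(\Gamma^{-1}+w^{-1})$, which is holomorphic off that ray and vanishes at $0$. The resulting matrix is holomorphic in $z$ and has spectral radius $e^{u(z)}$, so (F3) applies.

*2. The logarithmic bound.* Consider the power sums $p_j(z,f)=\sum_l\gamma_l(z,f)^j$. By (4) and Newton's identities, $p_j$ is a polynomial of degree at most $j$ in $f$. It is holomorphic for $|z|>1$ and is $O(z^{-j})$ at infinity.

For $f\in[0,1]$ we have $|p_j|\le k4^j$. The maximum principle applied to $z^jp_j$ improves this to $k(4/|z|)^j$. By (F1),

$$|p_j(z,f)|\le k(24/|z|)^j\qquad\text{for }|f|\le1 .$$

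Since $\max_l|\gamma_l|=\limsup_j|p_j|^{1/j}$, it follows that $\chi(z,1,f)\ne0$ when $|z|=25$ and $|f|\le1$. By (11), $u\le-\log\Gamma$ on $|z|=25$. The maximum principle on the annulus $r<|z|<25$ now gives

$$-2<u(1)\le-\log\Gamma\cdot\frac{\log(1/r)}{\log(25/r)}\le-\frac{(1-r)\log\Gamma}5 .$$

Therefore

$$1-r\le10/\log\Gamma .\tag{12}$$

*3. The polynomial bound.* Put $\eta=12e^9C_1\Gamma^{-1/k}$. If $\eta>\frac16$, then $\Gamma^{1/k}$ is bounded by an absolute constant. In that case $T_k(\Gamma)\le C\log\Gamma$, and (12) suffices. Assume now that $\eta\le\frac16$, and set

$$\epsilon=\min\{1-r,\eta\},\qquad z_\pm=1-\epsilon\pm4\eta .$$

By (F2), $|h|\ge(\eta/4)^k$ on some circle $|z-z_+|=\eta'\in[\eta,2\eta]$. On this circle $1<|z|\le2$, so $g_1\ne0$ and $|g_0|\le3^k$.

Suppose that $q(z,f)=0$ with $z$ on the circle. By (9), either $|f|>1$ or

$$|f|\ge\big(\eta/(12C_1)\big)^k=e^{9k}/\Gamma .$$

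The right side is at most $1$, so this inequality holds in both cases. By (11), $u\le-9k$ on the circle.

Consider $G(z)=\log|(z-z_-)/(z-z_+)|$ on the region $\{\operatorname{Re}z>1-\epsilon,\ |z-z_+|>\eta'\}$. This region contains $1$ and lies in $\{|z|>r\}$. The function $G$ is harmonic there. It vanishes on the line $\operatorname{Re}z=1-\epsilon$ and at infinity, and it is at most $\log9<9/4$ on the circle.

The maximum principle gives $u\le-4kG$ in the region. Thus

$$-2<u(1)\le-4k\log\frac{4\eta+\epsilon}{4\eta-\epsilon}\le-\frac{2k\epsilon}\eta .$$

So $\epsilon<\eta/k$, which forces $\epsilon=1-r$. Since $T_k(\Gamma)\le k\Gamma^{1/k}$, this proves (c). ∎

### C. Proofs of the technical lemmas of Section III

*Proof of Lemma III.4.* Map $(\xi_{(1)},\xi_{(0)})\in\mathbb C^\nu$ to the network state $\xi_i=v_i\xi_{(\tau(i))}$. This map is injective because $v_S\ne0$ and $v_{S^c}\ne0$. Moreover,

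$$\sum_jw_{ij}R_{\tau(j)}\xi_j=v_i\,\zeta\big(fR_1\xi_{(1)}+(1-f)R_0\xi_{(0)}\big).$$

Its image is therefore invariant under the state matrix of (3), which acts on it as $H(\zeta,f)$. ∎

*Proof of Lemma III.5.* Since $W\mathbf 1_S=f\mathbf 1$, agents of the same type have the same state at all times. The two states obey

$$\xi^{t+1}=H(1,f)\xi^t+a(f),$$

where $a$ is affine in $f$ and $\xi^0$ does not depend on $f$. Also $|S|=fN$. By (2), the participants' output satisfies $x^t=c_0/f+O(r^t)$, with $c_0=-\sqrt M/N\ne0$.

For large $|z|$,

$$X(z,f):=(z-1)\sum_{t\ge0}x^tz^{-t-1}=[L\ \ 0]\big(zI-H(1,f)\big)^{-1}\big((z-1)\xi^0+a(f)\big)+l .$$

The coefficient of $f$ in $H(1,f)$ has rank at most $k$. So every minor of $zI-H(1,f)$ has degree at most $k$ in $f$. Write $X=p/q$ in lowest terms in $\mathbb C[z,f]$, with $q$ monic in $z$. Then $q$ divides $\chi(z,1,f)$. Both $p$ and $q$ have degree at most $\nu$ in $z$ and at most $k+1$ in $f$.

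For $f\in\mathcal F$, condition (C) shows that $X(\cdot,f)$ extends holomorphically to $|z|>r$, with $X(1,f)=c_0/f$. Hence

$$f\,p(1,f)=c_0\,q(1,f)\qquad(f\in\mathcal F).$$

Both sides have degree at most $k+2<|\mathcal F|$, so this is a polynomial identity. Setting $f=0$ gives $q(1,0)=0$.

Finally, the resultant of $p$ and $q$ with respect to $z$ is a nonzero polynomial in $f$ of degree at most $2\nu(k+1)$. Outside its zeros, every root of $q(\cdot,f)$ is a pole of $X(\cdot,f)$. For such $f\in\mathcal F$, these roots lie in $\mathbb D_r$. ∎

### D. Proof of the technical lemma of Section IV

*Proof of Lemma IV.3.* Let tildes denote differences between two trajectories of $\mathcal R$, and put $e_t^2=\|\tilde x^t\|^2+\|\tilde\lambda^t\|^2$. At each step,

$$\tilde p=E(\tilde\lambda+\rho A\tilde x)$$

for a diagonal matrix $0\preceq E\preceq I$. Thus $\|\tilde p^t\|\le Ce_t$ and $\delta\,\tilde p^\top A\tilde x\ge\theta\,\tilde p^\top(\tilde p-\tilde\lambda)$. Expanding the squares and using $\delta\le\theta\le1$ gives

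$$e_{t+1}^2\le(1+C\delta^2)e_t^2-2\mu\delta\|\tilde x^t\|^2-\delta\|\tilde p^t-\tilde\lambda^t\|^2 .\tag{13}$$

Let $T=\lceil1/\delta\rceil$, so that $1\le\delta T\le2$. By (13), the iterates $\mathcal R^t$ with $t\le T$ are $C$-Lipschitz.

We claim that there is $\epsilon>0$, depending only on $\mu,\beta,\kappa_1,\kappa_2$, such that $e_T\le(1-\epsilon)e_0$ whenever $\delta\le\epsilon$. Suppose instead that $e_T>(1-\epsilon)e_0$. All estimates below are homogeneous, so normalize $e_0=1$. Summing (13) gives

$$|e_t^2-1|\le C\epsilon\quad(t\le T),\qquad\delta\sum_{t<T}\big(\|\tilde x^t\|^2+\|\tilde p^t-\tilde\lambda^t\|^2\big)\le C\epsilon .$$

By the Cauchy–Schwarz inequality,

$$\delta\sum_{t<T}\big(\|\tilde x^t\|+\|\tilde p^t-\tilde\lambda^t\|\big)\le C\epsilon^{1/2}.\tag{14}$$

In one step, $\|\tilde x^t\|^2$ changes by at most $C\delta(\|\tilde x^t\|+\delta)$. Its total variation on $[0,T]$ is therefore at most $C\epsilon^{1/2}$, and its minimum is at most $C\epsilon$. Consequently,

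$$\|\tilde x^t\|^2\le C\epsilon^{1/2},\qquad\|\tilde\lambda^t\|^2\ge1-C\epsilon^{1/2}\qquad(t\le T).$$

Next,

$$\tilde\lambda^{t+1}=\big(I-\theta(I-E^t)\big)\tilde\lambda^t+\delta E^tA\tilde x^t .$$

By (14), there are diagonal matrices $0\preceq G_t\preceq I$ with $\|\tilde\lambda^t-G_t\tilde\lambda^0\|\le C\epsilon^{1/2}$. For such matrices,

$$\|(I-G_t)\tilde\lambda^0\|^2\le\|\tilde\lambda^0\|^2-\|G_t\tilde\lambda^0\|^2\le C\epsilon^{1/2}.$$

Hence $\|\tilde\lambda^t-\tilde\lambda^0\|\le C\epsilon^{1/4}$. Writing $\tilde F^t$ for the difference of the pseudo-gradients and summing the strategy updates gives

$$\delta T\,A^\top\tilde\lambda^0=\tilde x^0-\tilde x^T-\delta\sum_{t<T}\Big(\tilde F^t+A^\top(\tilde p^t-\tilde\lambda^t)+A^\top(\tilde\lambda^t-\tilde\lambda^0)\Big).$$

The right side has norm at most $C\epsilon^{1/4}$. The left side has squared norm at least $\kappa_1(1-C\epsilon^{1/2})$. This is impossible for small $\epsilon$, which proves the claim.

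Now use the standard converse Lyapunov construction

$$U(\psi)=\|\psi-\psi^\star\|+\frac1T\sum_{t<T}\|\mathcal R^t\psi-\psi^\star\| .$$

This function is $C$-Lipschitz, vanishes at $\psi^\star$ and dominates $\|\psi-\psi^\star\|$. By (13) and the claim,

$$U(\mathcal R\psi)-U(\psi)\le\big(C\delta^2-\epsilon\delta/2\big)\|\psi-\psi^\star\| .$$

Taking $\delta_0$ small enough completes the proof. ∎
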